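\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\title{\textbf{The Sharp Limits of Anchor-proofness in Approval-based Voting}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{teo}{Theorem}
\newtheorem{propi}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{myrem}{Remark}
\newtheorem{myex}{Example}
\newenvironment{exa}{\begin{myex}}{\hfill$\vartriangle$\end{myex}}
\newenvironment{remark}{\begin{myrem}}{\hfill$\vartriangle$\end{myrem}}
\newcommand{\prof}[1]{\boldsymbol{#1}}
\newcommand{\ACC}{\mathit{ACC}}
\newcommand{\plur}{\mathit{plur}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\maketitle

\begin{abstract}
Fioravanti and Terzopoulou proved that, when voters have an anchoring bias, only constant approval-based rules give an outcome that is independent of the presentation orders at every preference profile. We strengthen this theorem in two directions.

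First, we give a sharp quantitative version. Take $m$ alternatives, any number of voters, and any rule, and let $\alpha_W$ be the share of preference profiles at which the outcome is $W$ whichever order is shown to each voter. We prove that
\[ \prod_W (1+m\alpha_W)\le m+1, \]
with equality exactly for constant rules and for rules that apply a fixed priority list to one voter's ballot. The inequality extends, with a suitable constant in place of $m$, to independent logit preferences.

Second, for every set of admissible presentation orders, we characterize the rules that are invariant across those orders at all profiles. In particular, two suitable orders, each shown to the whole electorate, already force a rule to be constant.
\end{abstract}

\section{Introduction}

A voter who meets alternatives one at a time may judge each of them against the best one she has seen so far. \citet{FT26a} model this form of anchoring \citep{TK74} by letting her approve an alternative only when it is acceptable and improves on all earlier ones. They call a rule \emph{anchor-proof} if the presentation orders never affect its outcome. Their main theorem states that every anchor-proof approval-based rule is constant.

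The hypothesis of that theorem ranges over all preference profiles and all orders, and its proof exhibits a single violation. It therefore leaves a designer two hopes. A useful rule might fail at only a negligible share of profiles, or it might be invariant across the few orders that are actually in use. Example~\ref{ex:intro} shows what is at stake in the first.

\begin{exa}\label{ex:intro}
A committee funds one of three projects by looking at its chair's ballot. It funds $x$ if she approves $x$, otherwise $y$ if she approves $y$, and otherwise $z$. The chair has $18$ possible preferences, each a ranking together with an acceptability threshold. Six of them lead to $x$ under every order, three lead to $y$ under every order, and two lead to $z$ under every order. The other seven leave the decision to whoever sets the order.

One might expect to do better by consulting more voters. Our main theorem shows that this is impossible. With any number of voters, no rule can raise one of the shares $6/18$, $3/18$, $2/18$ without lowering another, because
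\[ \left(1+3\cdot\tfrac{6}{18}\right)\left(1+3\cdot\tfrac{3}{18}\right)\left(1+3\cdot\tfrac{2}{18}\right)=3+1. \]
Moreover, every rule that attains these shares ignores all voters but one.
\end{exa}

\paragraph{Our Contribution.}
Let $\alpha_W$ be the share of profiles at which a rule returns $W$ whichever order is shown to each voter. Theorem~\ref{thm:main} states that $\prod_W(1+m\alpha_W)\le m+1$ for every rule and every number of voters, and it identifies all cases of equality. In terms of the share $\beta$ of profiles at which anchor-proofness fails, the inequality reads
\begin{equation}\label{eq:expanded}
\beta\ \ge\ m\sum_{\{W,W'\}}\alpha_W\alpha_{W'}+m^2\sum_{\{W,W',W''\}}\alpha_W\alpha_{W'}\alpha_{W''}+\cdots,
\end{equation}
where the sums run over sets of distinct outcomes. The theorem of \citet{FT26a} is the case $\beta=0$. We prove the result for all independent logit distributions of preferences, which need not treat voters or alternatives symmetrically; the constant $m$ is then replaced by a parameter of the distribution.

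It follows that, for any rule, all the anchor-proof profiles have the same outcome, apart from a share of at most $\sqrt{2/m}$ of all profiles. It also follows that a neutral rule is anchor-proof with a non-trivial outcome on a share of at most $(m+1)^{1/m}-1\sim(\ln m)/m$. For anonymous rules with $n$ voters, a separate argument replaces $\sqrt{2/m}$ by $m(m+1)e^{-n/(108m)}$.

Theorem~\ref{thm:menu} addresses the second hope. Any set of admissible orders splits the alternatives, for each voter, into blocks that she always meets in the same sequence. A rule is invariant across these orders at all profiles if and only if it looks only at which blocks each ballot intersects. Hence the original impossibility needs just two of the $(m!)^n$ order vectors. Both of our theorems concern the general domain, in which every acceptability threshold may occur.

\paragraph{Related Literature.}
The closest work is that of \citet{FT26a}, whose model we adopt. Besides the impossibility, they describe the anchor-proof profiles of approval voting and of the nomination rule. They also show that no weakly and totally unanimous rule is invariant across two distinct order vectors. They do not bound the share of anchor-proof profiles. \citet{FT26b} prove that, with ranked ballots, the anchor-proof rules are the tops-only ones, and they suggest studying restricted sets of orders in that setting. Theorem~\ref{thm:menu} settles the corresponding question for approval ballots.

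Quantitative impossibility theorems go back to \citet{Kalai02}. They have been developed for Arrow's theorem \citep{Mossel12,Keller12}, for the Gibbard--Satterthwaite theorem \citep{FKKN11,MR15}, and recently for classification aggregation \citep{Filmus26}. Theorem~\ref{thm:main} belongs to this tradition.

Our proof borrows two techniques. The comparison with an exponential function in Lemma~\ref{lem:exp} comes from reliability theory \citep{BEM66}, and its equality case is an instance of a result of \citet{BS79}. The passage from one voter to many, through level sets and a two-point inequality, follows the method of \citet{Bobkov96,Bobkov97} for isoperimetry in product spaces with the uniform distance. We prove both in the form we need. The new ingredients are a particular distribution on ballots and its sharp comparison with the distribution of preferences (Lemma~\ref{lem:one}).

\paragraph{Roadmap.}
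Section~\ref{sec:model} sets out the model. Section~\ref{sec:share} proves the product inequality and its consequences. Section~\ref{sec:menu} treats restricted sets of orders, and Section~\ref{sec:conc} closes with open questions.

\section{Model}\label{sec:model}

The voters are $N=\{1,\ldots,n\}$, and $X$ is a set of $m>2$ alternatives. A \emph{preference} $p\in P(X)$ consists of a ranking $(p^1,\ldots,p^m)$ of $X$, from best to worst, and a threshold $t\in\{1,\ldots,m\}$. Its \emph{acceptable} alternatives are $\ACC(p)=\{p^1,\ldots,p^t\}$. A \emph{profile} is a vector $\prof p\in P(X)^N$, and $\plur_{\prof p}(x)$ is the number of voters who rank $x$ first in it.

\subsection{Anchoring Mechanism}

We write $S(X)$ for the set of presentation orders of $X$, and $A(X)=2^X\setminus\{\emptyset\}$ for the set of ballots. Under the order $\sigma$, a voter with preference $p$ casts
\[ A_{p,\sigma}=\{x\in\ACC(p)\mid p \text{ ranks $x$ above all alternatives preceding $x$ in }\sigma\}. \]
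A profile $\prof p$ and an order vector $\prof\sigma\in S(X)^N$ give the ballot profile $\prof{A_{p,\sigma}}$. As observed by \citet[Remark~1]{FT26a}, the ballots that $p$ can produce form the set
\[ I(p)=\{A\mid p^1\in A\subseteq\ACC(p)\}. \]
Indeed, $p^1$ is always approved, and $A\in I(p)$ is obtained by presenting the members of $A$ first, from worst to best. Let $I(\prof p)=I(p_1)\times\cdots\times I(p_n)$.

\subsection{Voting Rules and Anchor-Proofness}

A \emph{voting rule} is a map $F:A(X)^N\to 2^X$, and its values are called \emph{outcomes}. It is \emph{anonymous} if permuting the ballots leaves the outcome unchanged. It is \emph{neutral} if renaming the alternatives in the ballots renames them in the outcome.

\begin{defn}
A rule $F$ is \textbf{anchor-proof for $\prof p$ with outcome $W$} if $F(\prof{A_{p,\sigma}})=W$ for all $\prof\sigma\in S(X)^N$, that is, if $I(\prof p)\subseteq F^{-1}(W)$. It is \textbf{anchor-proof} if for each profile this holds with some outcome.
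\end{defn}

\begin{defn}
A rule $F$ is a \textbf{priority dictatorship} of voter $i$ if there are a partition of $X$ into non-empty sets $K_1,\ldots,K_r$, with $r\ge2$, and distinct outcomes $W_1,\ldots,W_r$, such that $F(\prof A)=W_j$ for the least $j$ with $A_i\cap K_j\ne\emptyset$.
\end{defn}

\subsection{Distributions of Preferences}

We use the logit model \citep{Luce59,Plackett75}, with an outside option that marks the threshold. Voter $i$ has a weight $v_i(x)>0$ for each $x\in X$. We write $v_i(Y)=\sum_{x\in Y}v_i(x)$ and $c_i=v_i(X)$. Draw independent exponential times $T_x$ with rates $v_i(x)$, and a further one, $T_*$, with rate $1$. The voter ranks the alternatives by increasing time and accepts those with $T_x<T_*$. Let $\mu_i$ be the law of her preference, conditional on some alternative being acceptable.

We call $\mu=\mu_1\times\cdots\times\mu_n$ a \emph{logit culture}. It gives positive probability to every profile. If all weights equal $1$, then $c_i=m$ and $\mu$ is the uniform distribution on $P(X)^N$, which we call the \emph{impartial culture}.

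Given a rule $F$, let $\alpha_W$ be the $\mu$-probability that $F$ is anchor-proof for $\prof p$ with outcome $W$. Then $\beta=1-\sum_W\alpha_W$ is the probability that the orders can change the outcome.

\section{Anchor-proofness for a Share of Profiles}\label{sec:share}

For a family $\cA$ of ballot profiles, define its \emph{interior} as $\cA^\circ=\{\prof p\mid I(\prof p)\subseteq\cA\}$. We use the same notation for a single voter. Since $\alpha_W=\mu(F^{-1}(W)^\circ)$, we need to show that disjoint families cannot all have large interiors. We do so by finding a distribution on ballots under which a family with a large interior is itself very large.

For voter $i$ and $\tau>0$, let $S_\tau=\{x\mid T_x\le\tau\}$, with unconditioned times. This set contains each $x$ independently with probability $1-e^{-v_i(x)\tau}$. Define
\[ \nu_i(A)=\frac{1}{\ln(1+c_i)}\int_0^\infty\Pr(S_\tau=A)\,\frac{e^{-\tau}}{\tau}\,d\tau\qquad\text{for }A\in A(X). \]
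Since $\Pr(S_\tau\ne\emptyset)=1-e^{-c_i\tau}$ and $\int_0^\infty(1-e^{-c_i\tau})e^{-\tau}\tau^{-1}d\tau=\ln(1+c_i)$, this is a probability distribution, and it has full support. Put $\nu=\nu_1\times\cdots\times\nu_n$.

For $c>0$, let
\[ \varphi_c(s)=\frac{\ln(1+cs)}{\ln(1+c)}\qquad\text{for }s\in[0,1]. \]
This function is strictly increasing, strictly concave, and fixes $0$ and $1$. Moreover,
\begin{equation}\label{eq:mono}
\varphi_{c'}(s)<\varphi_c(s)\qquad\text{whenever }0<c'<c\text{ and }0<s<1.
\end{equation}
Indeed, $\psi(\ell)=\ln(1-s+se^\ell)$ is strictly convex with $\psi(0)=0$. Hence $\psi(\ell)/\ell$ is strictly increasing, and it equals $\varphi_c(s)$ at $\ell=\ln(1+c)$.

\subsection{A Single Voter}

In this subsection we fix a voter $i$ and write $v$ for $v_i$.

\begin{lemma}\label{lem:exp}
Let $Y\subseteq X$, and let $\cD\subseteq2^Y$ be non-empty and closed under taking subsets. Put $h(\tau)=\Pr(S_\tau\cap Y\in\cD)$ and $w=\int_0^\infty e^{-\tau}h(\tau)\,d\tau$. Then, for $0\le a<b$,
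\[ \int_0^\infty e^{-\tau}h(\tau)\,\frac{e^{-a\tau}-e^{-b\tau}}{\tau}\,d\tau\ \ge\ \ln\frac{1+wb}{1+wa}. \]
If equality holds, then $\cD=\{S\subseteq Y\mid S\cap L=\emptyset\}$ for some $L\subseteq Y$.
\end{lemma}

\begin{proof}
We first show that $h(\lambda\tau)\ge h(\tau)^\lambda$ for $0<\lambda<1$. We use induction on $|Y|$, allowing $\cD$ to be empty. If $Y=\emptyset$, then $h$ is identically $0$ or $1$. Otherwise pick $y\in Y$ and let $q=e^{-v(y)\tau}$. Let $h_0$ and $h_1$ be the probabilities that $S_\tau\cap Y\in\cD$ given $y\notin S_\tau$ and given $y\in S_\tau$, respectively. Then $h_0\ge h_1$, and both come from families on $Y\setminus\{y\}$ that are closed under taking subsets. By induction,
\[ h(\lambda\tau)\ge h_1^\lambda+(qh_0)^\lambda-(qh_1)^\lambda\ge\bigl(h_1+q(h_0-h_1)\bigr)^\lambda=h(\tau)^\lambda. \]
The second inequality holds because the concave function $s^\lambda$ gains at least as much over an interval starting at $qh_1$ as over an equally long interval starting at $h_1$.

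So $(e^{-\tau}h(\tau))^{1/\tau}$ is non-increasing in $\tau$. Note that $w>0$, since $\emptyset\in\cD$. The continuous function $\Delta(\tau)=e^{-\tau}h(\tau)-e^{-\tau/w}$ has integral zero, and hence vanishes at some $\tau_0>0$. By the monotonicity just shown, $\Delta\ge0$ before $\tau_0$ and $\Delta\le0$ after it. The function
\[ g(\tau)=\frac{e^{-a\tau}-e^{-b\tau}}{\tau}=\int_a^be^{-s\tau}\,ds \]
is bounded and strictly decreasing. Therefore $\int\Delta g=\int\Delta\cdot(g-g(\tau_0))\ge0$, with equality only if $\Delta\equiv0$. The inequality follows because
\[ \int_0^\infty e^{-\tau/w}g(\tau)\,d\tau=\int_a^b\frac{ds}{s+1/w}=\ln\frac{1+wb}{1+wa}. \]

If equality holds, then $h(\tau)=e^{-d\tau}$ for a constant $d$. Let $L=\{y\in Y\mid\{y\}\notin\cD\}$. As $\tau\to0$, we have $h(\tau)=1-v(L)\tau+O(\tau^2)$, so $d=v(L)$. Thus $\cD$ is contained in $\{S\subseteq Y\mid S\cap L=\emptyset\}$ and has the same probability. Every subset of $Y$ has positive probability, so the two families coincide.
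\end{proof}

For disjoint $K,L\subseteq X$, let $\cA(K,L)$ be the family of ballots that intersect $K$ and avoid $L$.

\begin{lemma}\label{lem:one}
Every $\cA\subseteq A(X)$ satisfies $\nu_i(\cA)\ge\varphi_{c_i}(\mu_i(\cA^\circ))$. If equality holds, then $\cA=\cA(K,L)$ for some disjoint $K$ and $L$.
\end{lemma}

\begin{proof}
Let $K=\{x\mid\{x\}\in\cA\}$. If $K=\emptyset$, then $\cA^\circ=\emptyset$, so the inequality is trivial, and equality gives $\cA=\emptyset=\cA(\emptyset,\emptyset)$. Assume that $K\ne\emptyset$. For $x\in K$, define
\[ \cD_x=\{S\subseteq X\setminus\{x\}\mid B\cup\{x\}\in\cA\text{ for all }B\subseteq S\}. \]
Let $h_x$ and $w_x$ be as in Lemma~\ref{lem:exp} for $\cD_x$ and $Y=X\setminus\{x\}$.

A preference $p$ with $p^1=x$ lies in $\cA^\circ$ exactly when $x\in K$ and $\ACC(p)\setminus\{x\}\in\cD_x$. Under $\mu_i$, the top alternative is $x$ with probability $v(x)/c_i$. Given this event, memorylessness shows that $\ACC(p)\setminus\{x\}$ has the unconditioned law of $S_{T_*}\setminus\{x\}$. Hence
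\begin{equation}\label{eq:interior}
c_i\,\mu_i(\cA^\circ)=\sum_{x\in K}v(x)w_x.
\end{equation}

List $K$ as $x_1,\ldots,x_k$ so that $w_{x_1}\ge\cdots\ge w_{x_k}$, and abbreviate $v(x_j),w_{x_j},h_{x_j}$ to $v_j,w_j,h_j$. Put $V_j=\sum_{l\le j}v_l$ and $Z_j=\sum_{l\le j}v_lw_l$, so that $Z_{j-1}\ge w_jV_{j-1}$. The families
\[ \cA_j=\{A\mid x_j\in A,\ \ x_1,\ldots,x_{j-1}\notin A,\ \ A\setminus\{x_j\}\in\cD_{x_j}\} \]
are disjoint and contained in $\cA$. The set $S_\tau$ meets the first two conditions with probability $e^{-V_{j-1}\tau}-e^{-V_j\tau}$. Given these, it meets the third with probability
\begin{equation}\label{eq:delete}
\Pr(S_\tau\setminus\{x_1,\ldots,x_j\}\in\cD_{x_j})\ge h_j(\tau),
\end{equation}
because $\cD_{x_j}$ is closed under taking subsets. Using Lemma~\ref{lem:exp} in the third line, we obtain
\begin{align}
\ln(1+c_i)\,\nu_i(\cA)
&\ge\sum_j\int_0^\infty\Pr(S_\tau\in\cA_j)\,\frac{e^{-\tau}}{\tau}\,d\tau\label{eq:a}\\
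&\ge\sum_j\int_0^\infty e^{-\tau}h_j(\tau)\,\frac{e^{-V_{j-1}\tau}-e^{-V_j\tau}}{\tau}\,d\tau\label{eq:b}\\
&\ge\sum_j\ln\Bigl(1+\frac{v_jw_j}{1+w_jV_{j-1}}\Bigr)\label{eq:c}\\
&\ge\sum_j\ln\Bigl(1+\frac{v_jw_j}{1+Z_{j-1}}\Bigr)=\ln(1+Z_k).\label{eq:d}
\end{align}
By \eqref{eq:interior}, this is the claimed inequality.

Suppose that equality holds. By \eqref{eq:d}, all the $w_j$ are equal. Every listing of $K$ is then allowed, and \eqref{eq:a}--\eqref{eq:c} are equalities for each listing. We draw three conclusions.
\begin{itemize}
\item By \eqref{eq:c} and Lemma~\ref{lem:exp}, each $\cD_x$ consists of the subsets of $X\setminus\{x\}$ that avoid some set $L_x\subseteq X\setminus\{x\}$.
\item By \eqref{eq:b}, we have $L_x\cap K=\emptyset$. Otherwise, listing a member of $L_x\cap K$ before $x$ would make \eqref{eq:delete} strict.
\item By \eqref{eq:a}, we have $\cA=\bigcup_j\cA_j$. Listing $x$ first shows that every ballot in $\cA$ that contains $x\in K$ avoids $L_x$.
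\end{itemize}
For $x,x'\in K$, the ballot $X\setminus L_{x'}$ belongs to $\cA$ and contains $x$. It therefore avoids $L_x$, which gives $L_x\subseteq L_{x'}$. So all the sets $L_x$ equal one set $L$, and $\cA=\bigcup_j\cA_j=\cA(K,L)$.
\end{proof}

\subsection{Many Voters}

The next property of $\varphi_c$ lets us add voters without any loss in the bound.

\begin{lemma}\label{lem:phi}
Let $\varphi=\varphi_c$, and let $u$ be a random variable with finitely many values in $[0,1]$. Then
\[ \int_0^1\varphi(\Pr(u>s))\,\varphi'(s)\,ds\ \ge\ \varphi(\E u). \]
If equality holds, then $u$ is almost surely constant or almost surely in $\{0,1\}$.
\end{lemma}

\begin{proof}
For constant $u$ the two sides agree. Suppose that $u$ takes two values $a<b$, the larger with probability $q\in(0,1)$. The left side is then $\varphi(a)+\varphi_c(q)(\varphi(b)-\varphi(a))$. Put $c'=c(b-a)/(1+ca)$. We have $1+c\,\E u=(1+ca)(1+c'q)$ and $1+cb=(1+ca)(1+c')$. So the right side is $\varphi(a)+\varphi_{c'}(q)(\varphi(b)-\varphi(a))$. Since $c'\le c$, with equality only when $(a,b)=(0,1)$, both claims follow from \eqref{eq:mono}.

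Now suppose that $u$ takes at least three values with positive probability. The laws on these values with mean $\E u$ form a polytope. It is defined by non-negativity and two linear equations, so each vertex has at most two atoms. Hence the law of $u$ is a proper mixture of distinct vertices. The left side is a strictly concave function of the law, and it is at least $\varphi(\E u)$ at every vertex. The inequality is therefore strict.
\end{proof}

\begin{propi}\label{prop:iso}
Let $0<c\le\min_ic_i$. Every $\cA\subseteq A(X)^N$ satisfies
\[ \nu(\cA)\ge\varphi_c(\mu(\cA^\circ)). \]
If equality holds, then membership in $\cA$ depends on the ballot of at most one voter.
\end{propi}

\begin{proof}
Write $\varphi=\varphi_c$. We use induction on $n$. The case $n=1$ follows from Lemma~\ref{lem:one} and \eqref{eq:mono}.

For $n>1$, let $\mu'$ and $\nu'$ be the product measures of the first $n-1$ voters. For a ballot $B$ and a preference $p$ of voter $n$, define
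\[ \cA_B=\{\prof A_{-n}\mid(\prof A_{-n},B)\in\cA\},\quad f(B)=\mu'((\cA_B)^\circ),\quad u(p)=\min_{B\in I(p)}f(B). \]
A profile $(\prof p_{-n},p)$ is in $\cA^\circ$ exactly when $\prof p_{-n}\in(\cA_B)^\circ$ for all $B\in I(p)$. Taking expectations over $p\sim\mu_n$, we get
\begin{equation}\label{eq:section}
\mu(\cA^\circ)=\E\,\mu'\Bigl(\bigcap_{B\in I(p)}(\cA_B)^\circ\Bigr)\le\E u.
\end{equation}
Also, $\{p\mid u(p)>s\}$ is the interior of $\{B\mid f(B)>s\}$. We apply the induction hypothesis, the one-voter inequality, Lemma~\ref{lem:phi}, and \eqref{eq:section}, in this order:
\begin{align*}
\nu(\cA)=\sum_B\nu_n(B)\,\nu'(\cA_B)
&\ge\sum_B\nu_n(B)\,\varphi(f(B))=\int_0^1\nu_n(f>s)\,\varphi'(s)\,ds\\
&\ge\int_0^1\varphi(\mu_n(u>s))\,\varphi'(s)\,ds\ \ge\ \varphi(\E u)\ \ge\ \varphi(\mu(\cA^\circ)).
\end{align*}

Suppose that equality holds, and recall that all our measures have full support. Then $\nu'(\cA_B)=\varphi(f(B))$ for every $B$. Also, $\nu_n(f>s)=\varphi(\mu_n(u>s))$ for every $s\in[0,1)$, since both sides are right-continuous step functions. Lemma~\ref{lem:phi} leaves two cases.

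\textbf{Case 1:} $u$ takes values in $\{0,1\}$.

Then $\nu_n(f>s)$ is constant on $[0,1)$, so $f$ takes values in $\{0,1\}$. Each $\cA_B$ has measure $0$ or $1$, and membership in $\cA$ depends only on voter $n$.

\textbf{Case 2:} $u$ equals a constant $a$.

Then $\nu_n(f>s)$ is $1$ for $s<a$ and $0$ for $s\ge a$, so $f\equiv a$. Equality in \eqref{eq:section} now shows that, for each $p$, the sets $(\cA_B)^\circ$ with $B\in I(p)$ coincide. Every ballot lies in some $I(p)$ together with the ballot $X$, so $(\cA_B)^\circ$ does not depend on $B$.

Finally, $\cA_B$ is the union of the sets $I(\prof p_{-n})$ over $\prof p_{-n}\in(\cA_B)^\circ$. Otherwise that union would have the same interior as $\cA_B$ and measure below $\varphi(f(B))$, contrary to the induction hypothesis. So $\cA_B$ does not depend on $B$. It attains equality for $n-1$ voters, and by induction it depends on at most one of them.
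\end{proof}

\subsection{The Sharp Inequality}

\begin{teo}\label{thm:main}
Let $F$ be any voting rule, let preferences follow a logit culture, and put $c=\min_ic_i$. Then
\[ \prod_{W\subseteq X}(1+c\,\alpha_W)\le1+c. \]
Equality holds if and only if $F$ is constant or is a priority dictatorship of a voter $i$ with $c_i=c$. Under the impartial culture, $c=m$.
\end{teo}

\begin{proof}
By Proposition~\ref{prop:iso},
\[ \sum_W\varphi_c(\alpha_W)\le\sum_W\nu(F^{-1}(W))=1, \]
which is the claimed inequality after multiplying by $\ln(1+c)$ and exponentiating. It remains to determine the cases of equality.

(if) Constant rules clearly attain equality. Consider a priority dictatorship of a voter $i$ with $c_i=c$, and put $z_j=v_i(K_1\cup\cdots\cup K_j)$, with $z_0=0$. The rule is anchor-proof with outcome $W_j$ exactly when $p_i^1\in K_j$ and voter $i$ accepts nothing in $K_1\cup\cdots\cup K_{j-1}$. Thus
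\begin{equation}\label{eq:priority}
\alpha_{W_j}=\frac{z_j-z_{j-1}}{c}\cdot\frac1{1+z_{j-1}},\qquad\text{so}\qquad1+c\,\alpha_{W_j}=\frac{1+z_j}{1+z_{j-1}}.
\end{equation}
The product telescopes to $1+c$.

(only if) Let $F$ be non-constant and attain equality. Every family $F^{-1}(W)$ then attains equality in Proposition~\ref{prop:iso}, so each non-empty one depends on exactly one voter. Two non-empty families that depend on different voters intersect. Hence they all depend on the same voter $i$, and they induce a partition of $A(X)$ into at least two cells. Each cell $\cA$ satisfies
\[ \varphi_c(\mu_i(\cA^\circ))=\nu_i(\cA)\ge\varphi_{c_i}(\mu_i(\cA^\circ)). \]
Since $0<\nu_i(\cA)<1$, we have $0<\mu_i(\cA^\circ)<1$, and \eqref{eq:mono} gives $c_i=c$. By Lemma~\ref{lem:one}, each cell has the form $\cA(K,L)$.

We now read off the priority list. Suppose that the cells not yet listed partition the non-empty subsets of some $Y\ne\emptyset$; initially $Y=X$. Take the cell $\cA(K,L)$ that contains the ballot $Y$. Then $L\cap Y=\emptyset$, and all members of this cell are subsets of $Y$. So $\emptyset\ne K\subseteq Y$, and the cell consists of all the subsets of $Y$ that intersect $K$. Append $K$ to the list and continue with $Y\setminus K$. This exhibits $F$ as a priority dictatorship.
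\end{proof}

Expanding the product gives \eqref{eq:expanded}, with $c$ in place of $m$. If $F$ is anchor-proof, then $\beta=0$, so a single $\alpha_W$ equals $1$. Every preference profile has positive probability and every ballot profile can be produced, so $F$ is constant. This recovers Theorem~1 of \citet{FT26a}.

To measure how much room remains when $\beta>0$, let $W^*$ maximize $\alpha_W$ and put
\[ \gamma=\sum_{W\ne W^*}\alpha_W. \]
This is the probability that the voters' preferences secure some outcome other than $W^*$ against all presentation orders.

\begin{coro}\label{cor:gamma}
Under a logit culture, every rule satisfies $\beta\ge c\,\alpha_{W^*}\gamma$ and $\gamma\le\sqrt{2\beta/c}$. In particular, $\gamma\le\sqrt{2/m}$ under the impartial culture.
\end{coro}

\begin{proof}
Let $Q=\sum_{\{W,W'\}}\alpha_W\alpha_{W'}$. By Theorem~\ref{thm:main}, $\beta\ge cQ$. Clearly $Q\ge\alpha_{W^*}\gamma$. Moreover, $2Q=\sum_W\alpha_W\sum_{W'\ne W}\alpha_{W'}\ge\gamma\sum_W\alpha_W\ge\gamma^2$.
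\end{proof}

Under the impartial culture, the first inequality is an equality for every priority dictatorship with $r=2$. Taking $|K_1|=\lfloor\sqrt m\rfloor$ in \eqref{eq:priority} gives $\gamma\sim1/\sqrt m$, so the order of the last bound is optimal for every $n$.

\subsection{Neutral and Anonymous Rules}

Priority dictatorships are neither neutral nor anonymous. We next show what each of these axioms adds.

\begin{coro}\label{cor:neutral}
Under the impartial culture, every neutral rule satisfies
\[ \sum_{W\notin\{\emptyset,X\}}\alpha_W\le(m+1)^{1/m}-1. \]
\end{coro}

\begin{proof}
For $1\le k<m$, let $b_k=\sum_{|W|=k}\alpha_W$ and $M_k=\binom mk\ge m$. By neutrality, $\alpha_W=b_k/M_k$ whenever $|W|=k$. Since $(1+s/M)^M$ is non-decreasing in $M$ for $s\ge0$, Theorem~\ref{thm:main} gives
\[ m+1\ge\prod_k\Bigl(1+\frac{mb_k}{M_k}\Bigr)^{M_k}\ge\prod_k(1+b_k)^m\ge\Bigl(1+\sum_kb_k\Bigr)^m.\qedhere \]
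\end{proof}

\begin{propi}\label{prop:anon}
Under the impartial culture, every anonymous rule satisfies $\gamma\le m(m+1)e^{-n/(108m)}$.
\end{propi}

\begin{proof}
Call a profile \emph{typical} if every plurality score is within $n/(6m)$ of $n/m$ and, for all $x\ne y$, at least $n/(3m)$ voters rank $x$ first and accept $y$. The latter count is binomial with mean $n/(2m)$. By the Chernoff bounds, a profile is atypical with probability at most
\[ 2m\,e^{-n/(108m)}+m(m-1)e^{-n/(36m)}\le m(m+1)e^{-n/(108m)}. \]
It suffices to show that any two typical profiles $\prof p$ and $\prof q$ can produce the same multiset of ballots. By anonymity, all typical anchor-proof profiles then have the same outcome.

The numbers $d(x)=\plur_{\prof p}(x)-\plur_{\prof q}(x)$ sum to zero and satisfy $|d(x)|\le n/(3m)$. Choose integers $k_{xy}\ge0$, indexed by the pairs with $d(x)>0>d(y)$, whose row sums are $d(x)$ and whose column sums are $-d(y)$. For each such pair, select $k_{xy}$ voters of $\prof p$ who rank $x$ first and accept $y$, and $k_{xy}$ voters of $\prof q$ who rank $y$ first and accept $x$. In each profile, at most $n/(3m)$ voters with a given top alternative are needed in total, so disjoint groups can be selected greedily.

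Let the voters selected for $(x,y)$ cast $\{x,y\}$, and let all others approve only their top alternative. Both ballot profiles then contain each $\{x,y\}$ exactly $k_{xy}$ times and each $\{x\}$ exactly $\min\{\plur_{\prof p}(x),\plur_{\prof q}(x)\}$ times.
\end{proof}

\begin{exa}
The exponent in Proposition~\ref{prop:anon} has the right order. Fix $x\in X$, and let $F$ return $\{x\}$ if some ballot equals $\{x\}$, and $X$ otherwise. Then $\alpha_{\{x\}}=1-(1-m^{-2})^n$ and $\alpha_X=(1-1/m)^n$. For large $n$, this gives $\gamma=(1-1/m)^n\ge e^{-n/(m-1)}$.
\end{exa}

\section{Restricted Presentation Orders}\label{sec:menu}

We now require invariance at every profile, but only across a non-empty set $\Sigma\subseteq S(X)^N$ of admissible order vectors. The set $\Sigma$ is arbitrary. For instance, it may require all voters to see the same order.

\begin{defn}
A rule $F$ is \textbf{$\Sigma$-anchor-proof} if $F(\prof{A_{p,\sigma}})=F(\prof{A_{p,\pi}})$ for all $\prof p\in P(X)^N$ and all $\prof\sigma,\prof\pi\in\Sigma$.
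\end{defn}

Let $\Sigma_i=\{\sigma_i\mid\prof\sigma\in\Sigma\}$. Call $k$ a \emph{cut} for voter $i$ if all orders in $\Sigma_i$ have the same set of first $k$ alternatives. The cuts divide $X$ into consecutive \emph{blocks}. The \emph{trace} of a ballot of voter $i$ is the set of her blocks that it intersects. Let $\sim_i$ be the smallest equivalence relation on $A(X)$ such that $A_{p,\sigma}\sim_iA_{p,\pi}$ for all $p\in P(X)$ and $\sigma,\pi\in\Sigma_i$.

We will use one construction repeatedly. For a ballot $A$ and an order $\sigma$, let $p(A,\sigma)$ be a preference that accepts exactly $A$ and, within $A$, prefers the alternatives that come later in $\sigma$. It produces $A$ under $\sigma$. Under another order $\pi$ it produces
\[ A^{\sigma\to\pi}=\{x\in A\mid\text{no $y\in A$ follows $x$ in $\sigma$ and precedes $x$ in $\pi$}\}. \]
This subset of $A$ is proper exactly when $\sigma$ and $\pi$ order $A$ differently. We call $A$ a \emph{chain} for voter $i$ if all orders in $\Sigma_i$ agree on $A$.

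\begin{lemma}\label{lem:trace}
Two ballots of voter $i$ are equivalent under $\sim_i$ if and only if they have the same trace.
\end{lemma}

\begin{proof}
(only if) Let $X_1,\ldots,X_r$ be the blocks in their order of presentation. For $\sigma\in\Sigma_i$, the ballot $A_{p,\sigma}$ intersects $X_j$ exactly when the best alternative of $X_1\cup\cdots\cup X_j$ is acceptable and lies in $X_j$. This condition does not involve $\sigma$.

(if) Write $x\prec y$ if $x$ precedes $y$ in all orders of $\Sigma_i$. Let $G$ be the graph that joins distinct alternatives when they are incomparable under $\prec$. No edge of $G$ joins different blocks.

We claim that each block is connected in $G$. If $x$ and $x'$ are adjacent, then $x\prec y\prec x'$ is impossible. So, of any two components of $G$, one lies entirely before the other under $\prec$. A block with several components would then contain a further cut, after its first component. This proves the claim.

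Call a ballot \emph{minimal} if it has the smallest size in its equivalence class. Since $A\sim_iA^{\sigma\to\pi}$ for $\sigma,\pi\in\Sigma_i$, minimal ballots are chains. We next prove an exchange property: if $A$ is minimal, $x\in A$, and $y$ is adjacent to $x$, then
\begin{equation}\label{eq:exchange}
A\sim_i(A\setminus\{x\})\cup\{y\}.
\end{equation}
Note that $y\notin A$, because $A$ is a chain. Choose $\sigma,\pi\in\Sigma_i$ with $x$ before $y$ in $\sigma$ and $y$ before $x$ in $\pi$. Let $p$ accept exactly $A\cup\{y\}$, rank $A$ as $p(A,\sigma)$ does, and place $y$ directly below $x$.

Under $\sigma$, the alternative $y$ is rejected, and it appears after all the members of $A$ that are ranked below it. Thus $A_{p,\sigma}=A$. The alternatives ranked above $y$ are $x$ and those $z\in A$ with $x\prec z$, and all of them follow $y$ in $\pi$. Thus $B=A_{p,\pi}$ contains $y$, and consequently $x\notin B^{\sigma\to\pi}$. We obtain
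\[ A\sim_iB\sim_iB^{\sigma\to\pi}\subseteq(A\setminus\{x\})\cup\{y\}. \]
By minimality, the inclusion is an equality. This proves \eqref{eq:exchange}, and the new ballot is again minimal.

Suppose that a minimal ballot $A$ has two members in the same block. Take a shortest path $y_0,\ldots,y_\ell$ in $G$ between two distinct members of $A$. Exchanging along this path gives a minimal ballot that contains both $y_{\ell-1}$ and $y_\ell$. That ballot is not a chain, which is a contradiction.

Hence a minimal ballot has exactly one member in each block of its trace. By \eqref{eq:exchange} and connectivity, this member can be moved anywhere within its block. So minimal ballots with the same trace are equivalent. Every ballot is equivalent to a minimal one, which has the same trace by the first part of the proof.
\end{proof}

\begin{teo}\label{thm:menu}
Let $\Sigma\subseteq S(X)^N$ be non-empty. A rule $F$ is $\Sigma$-anchor-proof if and only if $F(\prof A)=F(\prof B)$ whenever $A_i$ and $B_i$ have the same trace for every voter $i$.
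\end{teo}

\begin{proof}
(if) By Lemma~\ref{lem:trace}, passing from one admissible order vector to another changes no trace.

(only if) Suppose that some ballot $A_i$ in $\prof A$ is not a chain for voter $i$. Choose $\prof\sigma,\prof\pi\in\Sigma$ such that $\sigma_i$ and $\pi_i$ disagree on $A_i$, and give each voter $j$ the preference $p(A_j,\sigma_j)$. Passing from $\prof\sigma$ to $\prof\pi$ turns $\prof A$ into a ballot profile with the same outcome, the same traces, and fewer approvals in total. By repeating this step, we may assume that all ballots in $\prof A$ and in $\prof B$ are chains for their voters.

If $A_j$ is a chain for voter $j$ and $\sigma\in\Sigma_j$, then $p(A_j,\sigma)$ produces $A_j$ under every order in $\Sigma_j$. Moreover, every order in $\Sigma_i$ is part of some vector in $\Sigma$. So, when all voters other than $i$ cast fixed chains, $\Sigma$-anchor-proofness makes $F$ constant on each class of $\sim_i$. By Lemma~\ref{lem:trace}, we can replace $A_i$ by $B_i$, one voter at a time, without changing the outcome.
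\end{proof}

\begin{coro}\label{cor:two}
All $\Sigma$-anchor-proof rules are constant if and only if no voter has a cut $k$ with $0<k<m$. In particular, a rule is constant if, at every profile, its outcome is the same whether all voters see $(x_1,\ldots,x_m)$ or all voters see $(x_m,x_1,\ldots,x_{m-1})$.
\end{coro}

\begin{proof}
A voter has only one possible trace exactly when she has a single block, so the first claim follows from Theorem~\ref{thm:menu}. For the second, note that for $0<k<m$ the first $k$ alternatives include $x_m$ in one of the two orders and not in the other.
\end{proof}

Theorem~\ref{thm:main} relaxes the requirement over profiles, and Theorem~\ref{thm:menu} relaxes the requirement over orders. The next remark shows that the impossibility can disappear when both are relaxed together.

\begin{remark}\label{rem:common}
Assume the impartial culture, fix $m$, and admit only the $m!$ order vectors in which all voters see the same order. The alternative in position $k$ is approved exactly when its time is the smallest among $T_*$ and the times of the first $k$ alternatives. This has probability $(m+1)/(m(k+1))$, which strictly decreases in $k$. By the law of large numbers, with probability tending to $1$ as $n\to\infty$, sorting the alternatives by approval score reveals the presentation order, simultaneously for all $m!$ orders.

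The last alternative that a voter approves is her favorite. A rule can therefore estimate the order, read off the favorites, and return the plurality winners. Each singleton is then the outcome under all admissible orders with probability tending to $1/m$. The analogue of the product in Theorem~\ref{thm:main} tends to $2^m>m+1$.
\end{remark}

\section{Conclusion}\label{sec:conc}

The impossibility of \citet{FT26a} is the boundary case of a sharp inequality that does not depend on the size of the electorate. Under any logit culture, the only non-constant rules that attain it are priority dictatorships. If invariance is required at every profile, restricting the orders helps only insofar as some voter meets the alternatives in a fixed sequence of blocks. Remark~\ref{rem:common} shows that a designer gains more by imposing a common order and tolerating rare failures.

Several questions remain. We do not know whether Corollary~\ref{cor:neutral} is tight. The neutral rule $F(\prof A)=A_1$ attains $1/m$, which leaves a gap of order $\ln m$. It would also be interesting to find sharp inequalities for distributions outside the logit family, and for sets of orders that lie between common and fully personalized ones.

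\end{document}
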